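# Likelihood ratio tests for unlabelled hypotheses in random graph models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study likelihood ratio tests in the $\beta$-model and the Bradley–Terry model when the null hypothesis gives the values of $r$ of the $n$ node parameters but does not say which node carries which value. The values may depend on finitely many unknown coefficients. For regularly spaced values and $n^\delta\le r\le n$, we prove that the log-likelihood ratio statistic is asymptotically normal, with an explicit centring and scale that can be estimated from the data. The usual $\chi^2_r$ approximation breaks down at a sharp threshold, when neighbouring values are $\sqrt{\log n}$ standard errors apart. Beyond $r\asymp\sqrt n$ the degrees of freedom stop growing with $r$ and remain of order $\sqrt n$. For $\sqrt n\ll r\ll n$ a new Wilks phenomenon appears: in both models, the statistic multiplied by the universal constant $3(1+\sqrt2)/4$ is approximately chi-square. We also find the local power. When $r\gg\sqrt n$, the unlabelled test detects smooth alternatives against which the labelled likelihood ratio test has only trivial power.

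## 1 Introduction

Let $\mu(x)=e^x/(1+e^x)$. The $\beta$-model [Chatterjee et al. (2011)] joins nodes $i$ and $j$ of an $n$-node graph with probability $\mu(\beta_i+\beta_j)$, independently over pairs. In the Bradley–Terry model [Bradley and Terry (1952)], item $i$ beats item $j$ with probability $\mu(\beta_i-\beta_j)$. Each model has one parameter per node, and the degree sequence is sufficient.

Yan et al. (2023) proved Wilks-type theorems for likelihood ratio tests (LRTs) in both models. Their Theorems 1(a) and 3(a) treat the specified null $\beta_i=\beta_i^0$, $i=1,\dots,r$. For bounded parameters and $r/(\log n)^4\to\infty$, they show that twice the log-likelihood ratio, $\Lambda^{\rm lab}$, satisfies
$$(\Lambda^{\rm lab}-r)/\sqrt{2r}\ \xrightarrow{L}\ N(0,1).\tag{1}$$

This null attaches each value to a named node. Such information is often unavailable, since networks are anonymised and sometimes only the sorted degrees are released [Hay et al. (2009); Karwa and Slavković (2016)]. Some hypotheses involve no labels at all. To claim that the merits in a league are evenly spaced is to say nothing about the order of the teams.

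What becomes of the Wilks phenomenon when the specified null holds only up to a permutation of the nodes? A permutation adds no dimension to the null space, so a parameter count suggests that (1) persists. We show that this is true only for small $r$.

- The statistic is asymptotically normal throughout $n^\delta\le r\le n$. Its centring and squared scale are of order $\min(r,\sqrt n)$, and we locate the threshold at which (1) fails.
- For $\sqrt n\ll r\ll n$, the statistic multiplied by $3(1+\sqrt2)/4$ is approximately chi-square. The multiplier does not depend on the model, the hypothesised values or the nuisance parameters. To first order, the degrees of freedom are proportional to the range of the values measured in standard errors.
- Discarding the labels can increase the power of the LRT. We compute the limiting power against smooth local alternatives.

The main difficulty is that the restricted maximum likelihood estimator (MLE) does not recover the true permutation. The statistic is governed by order statistics of dependent, non-identically distributed degrees, and its centring must be found to within $o(n^{1/4})$. We rewrite the leading term as a quadratic functional of the counting process of the degrees. Its moments can then be computed directly in the random graph.

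### 1.1 Related work

The closest work is Yan et al. (2023), together with its extension to directed networks by Pan et al. (2025). Their null spaces are affine, and the labels are known.

Gao (2018) tests Gaussian means and multinomial probabilities up to a permutation. His statistics are built from symmetric polynomials and have chi-square limits. The number of values is fixed there, and the values are either asymptotically tied or separated by much more than the noise. Here the number of values grows, and gaps at and below the noise level are allowed. Rigollet and Weed (2019) study estimation of an unordered collection of means.

Rescaled chi-square limits occur in high-dimensional logistic regression [Sur et al. (2019)]. Our limit is closer to the Wilks phenomenon of Fan et al. (2001), in which the multiplier is determined by a smoothing kernel and the degrees of freedom by a bandwidth. No smoothing is used here, but the sampling noise plays the same role.

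Several ingredients have precedents. The fluctuation of a single order statistic of a perturbed point configuration is the tagged-particle problem [Harris (1965)]. The constant $1/\sqrt\pi$ below is the known one for a lattice configuration [Leibovich and Barkai (2013)]. Passing from order statistics to a squared counting process is in the spirit of Vervaat (1972). For i.i.d. data, quadratic functionals of quantiles typically have non-normal limits [del Barrio et al. (2005)]. Normal limits for degenerate quadratic forms in independent variables go back to Hall (1984) and de Jong (1987).

Sections 2 and 3 state the results for the two models, and Section 4 discusses their scope. Section 5 contains all proofs.

## 2 Wilks-type theorems for the $\beta$-model

Let $d_i=\sum_{j\ne i}a_{ij}$ be the degree of node $i$. The log-likelihood is
$$\ell(\beta)=\beta^\top d-Q(\beta),\qquad Q(\beta)=\sum_{i<j}\log(1+e^{\beta_i+\beta_j}).$$
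At the true parameter, let $V=\nabla^2Q(\beta)$, $m_i=\mathbb Ed_i$ and $v_i=\sigma_i^2=\operatorname{Var}(d_i)$.

Fix a finite-dimensional space $\mathcal F$ of Lipschitz functions on $[0,1]$, and put $t_i=(i-1)/(r-1)$. Write $\beta_{(1)}\le\dots\le\beta_{(r)}$ for the ordered values of $\beta_1,\dots,\beta_r$, and define $d_{(1)}\le\dots\le d_{(r)}$ likewise. Given known numbers $\beta_i^0$, the *unlabelled null* is
$$H_0:\ \beta_{(i)}=\beta^0_i+f(t_i),\quad i=1,\dots,r,\quad\text{for some } f\in\mathcal F.\tag{2}$$
The other $n-r$ parameters are free. For $\mathcal F=\{0\}$ this is the specified null without labels. If $\beta^0=0$ and $\mathcal F$ consists of the affine functions, it says that the parameters are equally spaced, with unknown location, spacing and order. The test statistic is
$$\Lambda=2\Big\{\sup_{\mathbb R^n}\ell-\sup_{H_0}\ell\Big\}.$$
By the rearrangement inequality, the restricted fit matches sorted values to sorted degrees.

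Since $\Lambda$ is invariant under relabelling of the first $r$ nodes, we number them so that the true parameters increase.

**Condition 1.** There are constants $\delta>0$ and $\tau\ge1$ such that $n^\delta\le r\le n$, $\max_{j\le n}|\beta_j|\le\tau$, and the first $r$ parameters satisfy
$$\frac1{\tau r}\le\beta_{i+1}-\beta_i\le\frac\tau r,\qquad|\beta_{i+1}-2\beta_i+\beta_{i-1}|\le\frac{\tau}{r^2}.$$

The spacing requirement holds, for example, for the quantiles of a positive Lipschitz density on a compact interval.

The relevant quantities are the gaps measured in standard errors,
$$\theta_i=\sigma_i(\beta_{i+1}-\beta_i)\quad(i<r),\qquad\theta_r=\theta_{r-1}.$$
They are all of order $\sqrt n/r$. Their sum $\mathcal L_n=\sum_{i\le r}\theta_i$ is of order $\sqrt n$ for every $r$.

Let $Z$ be standard normal with distribution function $\Phi$, and let $\operatorname{frac}$ denote the fractional part. Put
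$$\Psi(t)=\mathbb E(Z-t)_+,\qquad \Gamma(t,t')=\Phi(t\wedge t')-\Phi(t)\Phi(t'),$$
$$b_\theta(t)=\tfrac12-\mathbb E\operatorname{frac}\{(t-Z)/\theta\},\qquad \rho_\theta=1-2\Phi+2b_\theta.$$
The contributions of one node to the centring and to the squared scale are
$$A(\theta)=1-2\sqrt2\,\theta\sum_{l\ge1}\Psi(l\theta/\sqrt2),$$
$$B(\theta)=\theta^2\iint\Gamma(t,t')\Big\{\rho_\theta(t)\rho_\theta(t')+4\sum_{l\ge1}\Gamma(t-l\theta,t'-l\theta)\Big\}dt\,dt'.$$
Define the constants
$$c_0=\frac{8(\sqrt2-1)}{3\sqrt\pi},\qquad c_1=\frac2{3\sqrt\pi},\qquad c_2=\frac{32\sqrt2-18}{15\sqrt\pi}.$$
As $\theta\to\infty$, $(A,B)\to(1,2)$, the mean and variance of $\chi^2_1$. As $\theta\to0$, $A\sim\theta/\sqrt\pi$ and $B\sim c_0\theta$. Finally, set
$$A_n=\sum_{i=1}^rA(\theta_i)+c_1\Big(\frac1{\theta_1}+\frac1{\theta_r}\Big),\qquad B_n=\sum_{i=1}^rB(\theta_i)+c_2\Big(\frac1{\theta_1}+\frac1{\theta_r}\Big).\tag{3}$$
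The last terms come from the two ends of the list. Let $\widehat A_n,\widehat B_n$ be the values of (3) at the sorted restricted MLE.

**Theorem 1.** *Under the null (2) and Condition 1, $A_n\asymp B_n\asymp\min(r,\sqrt n)$ and*
$$\frac{\Lambda-A_n}{\sqrt{B_n}}\xrightarrow{L}N(0,1),\qquad\frac{\Lambda-\widehat A_n}{\sqrt{\widehat B_n}}\xrightarrow{L}N(0,1).$$

**Corollary 1.** *Assume the conditions of Theorem 1, and let $\theta_*=\min_i\theta_i$.*

*(a) If $\theta_*^2\ge\log n$, then $(\Lambda-r)/\sqrt{2r}\xrightarrow{L}N(0,1)$. If $\theta_*^2\le c\log n$ for a constant $c<1$, then $(\Lambda-r)/\sqrt{2r}\to-\infty$ in probability.*

*(b) If $r/\sqrt n\to\infty$ and $r/n\to0$, then*
$$\frac{\kappa\Lambda-\nu_n}{\sqrt{2\nu_n}}\xrightarrow{L}N(0,1),\qquad\kappa=\frac{3(1+\sqrt2)}4,\qquad\nu_n=\kappa A_n\sim\frac{\kappa}{\sqrt\pi}\,\mathcal L_n.$$

In part (b), $\kappa\approx1.81$, and there are about $1.02$ degrees of freedom for each standard error in the range of the parameters. When $r\asymp n$, the end terms in (3) are also of order $\sqrt n$, and Theorem 1 should be used directly.

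The key step is a central limit theorem for the sorted degrees.

**Lemma 1.** *Under Condition 1, $T=\sum_{i=1}^r(d_{(i)}-m_i)^2/v_i$ satisfies $(T-A_n)/\sqrt{B_n}\xrightarrow{L}N(0,1)$.*

To see where $A$ comes from, suppose that the $m_i$ have constant spacing $\Delta$ and that $v_i=v$ for all $i$. Then
$$T=\sum_{i\le r}\frac{(d_i-m_i)^2}{v}-\frac{2\Delta}{v}\sum_{i<j\le r}(d_i-d_j)_+ .$$
The first sum is the leading term of the labelled statistic, and each pair of degrees in the wrong order reduces it. For $r\gg\sqrt n$ the two sums nearly cancel.

We next consider local alternatives. Fix a Lipschitz function $q$ and suppose that
$$\beta_i=\beta^0_i+f_n(t_i)+\eta_nq(t_i),\quad i\le r,\qquad f_n\in\mathcal F.\tag{4}$$
Define
$$\mathcal U=\{u\in\mathbb R^n:\ \beta_i+u_i=\beta_i^0+f(t_i)\ (i\le r)\text{ for some }f\in\mathcal F\},\qquad\lambda_n=\min_{u\in\mathcal U}u^\top Vu.$$
If $q\notin\mathcal F$, then $\lambda_n\asymp nr\eta_n^2$.

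**Theorem 2.** *Assume (4), Condition 1 and $\lambda_n=O(\sqrt{B_n})$.*

*(a) We have $(\Lambda-\widehat A_n-\lambda_n)/\widehat B_n^{1/2}\xrightarrow{L}N(0,1)$. Hence the level-$\alpha$ test based on Theorem 1 has power $\Phi\{\lambda_n/\sqrt{B_n}-\Phi^{-1}(1-\alpha)\}+o(1)$.*

*(b) If also $r/\sqrt n\to\infty$, then the LRT of the labelled null, $\beta_i=\beta_i^0+f(t_i)$ $(i\le r)$ for some $f\in\mathcal F$, still satisfies (1). Its power tends to its level.*

For example, when $r=n$ and $q\notin\mathcal F$, the unlabelled test has nontrivial power at $\eta_n\asymp n^{-7/8}$. The labelled test does not, although it is given the true order of the nodes.

The ceiling of order $\sqrt n$ is not caused by regular spacing. Up to logarithms, it also holds for a random list.

**Proposition 1.** *Let $\mathcal F=\{0\}$ and $\sqrt n\le r\le n$. Let $\beta^0_1\le\dots\le\beta^0_r$ be the ordered values of an i.i.d. sample from a positive Lipschitz density on a compact interval, and let the other parameters be bounded. Under (2), there is a constant $c$ such that $\mathbb P\{\Lambda\le\sqrt n(\log n)^c\}\to1$.*

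## 3 Wilks-type theorems for the Bradley–Terry model

Suppose that each pair of items is compared once. Let $a_{ij}=1-a_{ji}$ indicate that $i$ beats $j$, and let $d_i$ be the number of wins of item $i$. The log-likelihood has the same form as before, with
$$Q(\beta)=\sum_{i<j}\log(e^{\beta_i}+e^{\beta_j}).$$
Adding a constant to all parameters does not change the model. We therefore require (2), (4) and Condition 1 to hold for some version of $\beta$. All other definitions are unchanged.

**Theorem 3.** *Theorems 1 and 2, Corollary 1, Lemma 1 and Proposition 1 hold in the Bradley–Terry model, with the same functions $A,B$ and the same constants.*

Here $\lambda_n\asymp nr\eta_n^2$ provided that $q$ is not in the span of $\mathcal F$ and the constants. The two models have the same limit because the correlations between degrees, whose signs differ in the two models, affect only lower-order terms.

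## 4 Discussion

The unknown permutation absorbs all but order $\sqrt n$ of the $r$ degrees of freedom, and what remains still obeys a Wilks-type theorem. Against smooth alternatives, sorting removes much of the noise and keeps the signal. This is a comparison between two likelihood ratio tests. We do not claim that the unlabelled test is optimal among all tests.

The results are asymptotic and assume bounded parameters, so they do not cover sparse graphs. For irregular lists, Proposition 1 gives only an upper bound, and the limiting law remains open.

## 5 Appendix

We treat the two models together, so the arguments also prove Theorem 3. Put $\varepsilon=1$ for the $\beta$-model and $\varepsilon=-1$ for the Bradley–Terry model. Then $\mathbb Ea_{ij}=\mu(\beta_i+\varepsilon\beta_j)$ for all $i\neq j$.

We write $\tilde O(x)$ for a quantity bounded in absolute value by $x(\log n)^c$ for some constant $c$, uniformly in the free indices. For random quantities the bound holds with probability tending to one. Let
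$$K=\min(r,\sqrt n),\qquad N=r/K,\qquad R=\sqrt{n\log n},\qquad \bar d=d-m,\qquad\bar\Phi=1-\Phi.$$
Note that $1\le N\le K\le\sqrt n$.

By Hoeffding's inequality, $\mathbb P(|\bar d_i|>R)\le2n^{-2}$, so $\|\bar d\|_\infty\le R$ with probability tending to one. Also $c^\top\bar d=\sum_{i<j}(c_i+\varepsilon c_j)(a_{ij}-\mathbb Ea_{ij})$. The same inequality therefore gives
$$c^\top\bar d=\tilde O(\sqrt n\,\|c\|_2)\tag{5}$$
simultaneously for polynomially many deterministic vectors $c$.

We have $m_i=m(\beta_i)$ and $v_i=v(\beta_i)$, where
$$m(t)=\sum_{j=1}^n\mu(t+\varepsilon\beta_j)-\mu(t+\varepsilon t),\qquad v(t)=\sum_{j=1}^n\mu'(t+\varepsilon\beta_j)-\mu'(t+\varepsilon t).$$
On bounded sets, $m'=v+O(1)\asymp n$ and $m'',v'=O(n)$. Let $\Delta_i=m_{i+1}-m_i$ for $i<r$, and $\Delta_r=\Delta_{r-1}$. Condition 1 gives
$$\Delta_i=\sigma_i\theta_i\{1+O(1/r)\}\asymp \frac nr,\qquad\frac{\Delta_{i+1}}{\Delta_i},\ \frac{v_{i+1}}{v_i},\ \frac{\theta_{i+1}}{\theta_i}=1+O(1/r).\tag{6}$$

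For $h\in\mathbb R^n$, let $h^\circ=h$ if $\varepsilon=1$, and let $h^\circ$ be $h$ minus its coordinate average if $\varepsilon=-1$. Then
$$\|h\|_V^2:=h^\top Vh=\sum_{i<j}\mu'(\beta_i+\varepsilon\beta_j)(h_i+\varepsilon h_j)^2\asymp n\|h^\circ\|_2^2.\tag{7}$$

### 5.1 Proof outline

Lemma 2 reduces $\Lambda$ to $T$. Lemma 3 is a central limit theorem for local quadratic forms in the degrees, and Lemma 4 evaluates the constants. Lemmas 3 and 4 give Lemma 1, and Lemmas 1 and 2 give the theorems.

**Lemma 2.** *Assume (4), Condition 1 and $\lambda_n=O(n^{1/4})$. Then*
$$\Lambda=T+\lambda_n+\tilde O\big(1+\sqrt{\lambda_n}+T/\sqrt n\big).$$
*With probability tending to one the restricted MLE exists, and $\widehat\theta_i/\theta_i=1+\tilde O\{(1+\sqrt{\lambda_n})/\sqrt n\}$.*

Let $X_i$ be $d_i$ clipped to the interval $I_i=[m_i-R,m_i+R]$, and let $F_i$ be its distribution function. Put $\xi_i(x)=1(X_i\le x)-F_i(x)$, which vanishes outside $I_i$. Let $\mathbb E^*$ denote expectation when the $X_i$ are made independent with the same marginal laws.

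**Lemma 3.** *Assume Condition 1. For indices in $\{1,\dots,r\}$, let*
$$g_i=\int_{I_i}\gamma_i\xi_i\,dx,\qquad g_{ij}=\int_{I_i\cap I_j}\gamma_{ij}\xi_i\xi_j\,dx\quad(i<j),$$
*with deterministic weight functions. Suppose that each weight has $L^1$ norm $\tilde O(1/N)$ on its domain, except for $\tilde O(N)$ of the $\gamma_i$, which have norm $\tilde O(1)$. If $B'=\sum_i\mathbb Eg_i^2+\sum_{i<j}\mathbb E^*g_{ij}^2\asymp K$, then $S=\sum_ig_i+\sum_{i<j}g_{ij}$ satisfies $S/\sqrt{B'}\xrightarrow{L}N(0,1)$.*

**Lemma 4.** *(a) We have*
$$A(\theta)=\frac\theta{\sqrt\pi}+\theta\int_0^\theta\Big\{b_\theta(t)^2-\Big(\frac12-\frac t\theta\Big)^2\Big\}dt.\tag{8}$$
*The function $A$ is Lipschitz, $0<A<1$, and $A(\theta)=\theta/\sqrt\pi+O(\theta^2)$. As $\theta\to\infty$, $1-A(\theta)\asymp\theta^{-1}e^{-\theta^2/4}$.*

*(b) The function $B$ is positive and continuous. Moreover, $B(\theta)\sim c_0\theta$ as $\theta\to0$, and $B(\theta)\to2$ as $\theta\to\infty$.*

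*(c) Let $t_-=\max(-t,0)$ and $\omega(y)=4\iint\Psi(t+y)\Psi(t'+y)\Gamma(t,t')\,dt\,dt'$. Then*
$$\int_{\mathbb R}\{\Psi(t)^2-t_-^2\}dt=c_1,\qquad\int_0^\infty\omega(y)\,dy=c_2.$$

In particular $A(\theta)\asymp B(\theta)\asymp\min(1,\theta)$, so $A_n\asymp B_n\asymp K$.

### 5.2 Proof of Lemma 2

**Step 1: sorted residuals.** Put $e_i=d_{(i)}-m_i$ for $i\le r$, and $e_j=\bar d_j$ for $j>r$. Sorting does not increase distances in the supremum norm, so $\|e\|_\infty\le R$.

The indices of the $k$ smallest of $d_1,\dots,d_r$ are obtained from $\{1,\dots,k\}$ by exchanging some $i\le k$ for equally many $j>k$ with $d_j\le d_i$. For such a pair, $m_j-m_i\le2R$ and $0\le d_i-d_j\le2R$. There are thus $O(Rr/n)$ exchanges, and they change the partial sum by $O(r\log n)$. With (5), this gives $\max_{k\le r}|\sum_{i\le k}e_i|=\tilde O(\sqrt{rn})$. Summation by parts yields, simultaneously for all vectors $c$,
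$$\sum_{i\le r}c_ie_i=\tilde O(\sqrt{rn})\Big(|c_r|+\sum_{i<r}|c_{i+1}-c_i|\Big).\tag{9}$$

**Step 2: approximate maximisers.** Define the concave function
$$G(u)=u^\top e-\{Q(\beta+u)-Q(\beta)-u^\top m\}.$$
The symmetry of $Q$ and the rearrangement inequality give
$$\Lambda/2=\sup_{\mathbb R^n}G-\sup\{G(u):u\in\mathcal U,\ (\beta_i+u_i)_{i\le r}\text{ nondecreasing}\}.\tag{10}$$
Since $|\mu''|\le\mu'$, the Hessian of $-G$ at $u$ lies between $e^{-2\|u\|_\infty}V$ and $e^{2\|u\|_\infty}V$. This is the self-concordance bound of Bach (2010). Also $G(u+h)=G(u+h^\circ)$.

Let $u^1=(e_i/v_i)_{i\le n}$, and let $u^0$ be $u^1$ with its first $r$ coordinates set to zero. Both vectors have entries $\tilde O(n^{-1/2})$. For $k=1,2$, uniformly in $|t|\le\tau+1$,
$$\sum_{j\le r}\mu^{(k)}(t+\varepsilon\beta_j)u^1_j=\tilde O(1),\qquad\sum_{j>r}\mu^{(k)}(t+\varepsilon\beta_j)u^1_j=\tilde O(1).\tag{11}$$
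The first bound follows from (9), because the coefficients of the $e_j$ have size and total variation $O(1/n)$. The second follows from (5) on a grid of mesh $1/n$, because the derivative of the sum in $t$ is $\tilde O(\sqrt n)$.

For $u\in\{u^0,u^1\}$, let
$$y_u(t)=\sum_{j=1}^n\{\mu(t+\varepsilon\beta_j+\varepsilon u_j)-\mu(t+\varepsilon\beta_j)\}.$$
Taylor's theorem, (11) and $\|u\|_2^2=\tilde O(1)$ show that $y_u$ and $y_u'$ are $\tilde O(1)$. Moreover,
$$\partial_iG(u)=e_i-v_iu_i-y_u(\beta_i+u_i)+O(|u_i|+nu_i^2).$$
Consequently,
$$\|\nabla G(u^1)\|_\infty=\tilde O(1),\qquad\partial_iG(u^0)=\begin{cases}e_i-y_{u^0}(\beta_i),&i\le r,\\ \tilde O(1),&i>r.\end{cases}\tag{12}$$

**Step 3: comparison of $u^1$ and $u^0$.** Put $z=u^1-u^0$. By (9) and (12), $z^\top\nabla G(u^0)=T+\tilde O(1)$. By (11), the function $\zeta(t)=\sum_{j\le r}\mu'(t+\varepsilon\beta_j)z_j$ and its derivative are $\tilde O(1)$. Another use of (9) gives
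$$\|z\|_V^2=T+\varepsilon\sum_{i\le r}\frac{e_i\zeta(\beta_i)}{v_i}+O(\|z\|_2^2)=T+\tilde O(1).$$
The Hessian bound now yields
$$2\{G(u^1)-G(u^0)\}=T+\tilde O(1+T/\sqrt n).\tag{13}$$

**Step 4: the two maxima.** Let $\mathcal G$ be the span of $\mathcal F$, $q$ and the constants. Let $\mathcal H$ be the space of vectors $h$ with $h_i=f(t_i)$, $i\le r$, for some $f\in\mathcal G$. By equivalence of norms on $\mathcal G$ and a Riemann sum approximation, for large $r$,
$$\|f\|_\infty+\operatorname{Lip}(f)\lesssim r^{-1/2}\|h\|_2.\tag{14}$$
If $h\in\mathcal H$, then $h^\circ\in\mathcal H$. Hence (7), (9), (12) and (14) give
$$h^\top\nabla G(u^0)=(h^\circ)^\top\nabla G(u^0)=\tilde O(\sqrt n\|h^\circ\|_2)=\tilde O(\|h\|_V).$$
Since $\|h^\circ\|_\infty\lesssim\|h\|_V/\sqrt n$, the Hessian bound shows that
$$G(u^0+h)-G(u^0)=-\tfrac12\|h\|_V^2+\tilde O(1+\|h\|_V)\tag{15}$$
uniformly over $h\in\mathcal H$ with $\|h\|_V\le n^{1/6}$.

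Now $\mathcal U\subset\mathcal H$ and $u^0+\mathcal U=\mathcal U$. At a point of $\mathcal U$ with $\|h\|_V^2=\lambda_n$, the quantity (15) is at least $-O(n^{1/4})$. Where $\|h\|_V=n^{1/6}$, it is at most $-n^{1/3}/3$. By concavity, the maximum over $\mathcal U$ is attained inside this ball. By (15),
$$\max_{\mathcal U}G=G(u^0)-\lambda_n/2+\tilde O(1+\sqrt{\lambda_n}),\tag{16}$$
and every maximiser $u^0+\widehat h$ has $\|\widehat h\|_V=\tilde O(1+\sqrt{\lambda_n})$.

Apply (7) and (14) to $\widehat h^\circ$. The gaps among the first $r$ coordinates of $\beta+u^0+\widehat h$, and the degree variances at this point, equal the true ones times $1+\tilde O\{(1+\sqrt{\lambda_n})/\sqrt n\}$. Thus the monotonicity constraint in (10) is inactive, and the claim about $\widehat\theta_i$ follows.

By (7) and (12), $h^\top\nabla G(u^1)=\tilde O(\|h\|_V)$ for all $h\in\mathbb R^n$. The same argument then gives $\sup_{\mathbb R^n}G=G(u^1)+\tilde O(1)$. Combining this with (10), (13) and (16) completes the proof. ∎

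### 5.3 Proof of Lemma 3

We use the method of moments. Fix a positive integer $p$.

**Step 1: decoupling.** Let $\mathcal N$ be a set of at most $2p$ nodes. For $i\in\mathcal N$, let $\varphi_i$ satisfy $|\varphi_i|\le1$ and have total variation at most $p$. Condition on the edges within $\mathcal N$. Then $d_i=Y_i+k_i$, where $0\le k_i\le2p$ is fixed, and the $Y_i$ are independent of each other and of the conditioning.

By the Berry–Esseen theorem, the point probabilities of $Y_i$ are $O(n^{-1/2})$. So $\mathbb E\varphi_i(Y_i+k)$ changes by $O(n^{-1/2})$ when $k$ changes by one. Hence
$$\mathbb E\prod_{i\in\mathcal N}\varphi_i(d_i)=\mathbb E\prod_{i\in\mathcal N}\{\mathbb E\varphi_i(d_i)+O(n^{-1/2})\},\tag{17}$$
where the error terms are random but have deterministic bounds.

Consider a product of $p$ terms of $S$, and let $W$ be the product of the $L^1$ norms of their weights. Apply (17) under the integrals, grouping the factors $\xi_i(x)$ by node. There are two consequences.

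1. If $s$ nodes occur exactly once, the expectation is $O(Wn^{-s/2})$.
2. The expectation differs from its value under $\mathbb E^*$ by $O(Wn^{-1/2})$.

**Step 2: counting.** Regard each factor $g_{ij}$ as an edge and each factor $g_i$ as a mark on a node. Call a mark *exceptional* if its weight is one of the $\tilde O(N)$ exceptions, and *ordinary* otherwise. The products in $S^p$ fall into finitely many patterns. For each pattern, the sum of the bounds $Wn^{-s/2}$ is at most the product of the corresponding sums for its connected components.

Take a component with $u$ nodes, $k$ edges and $l$ ordinary marks, and suppose that $s$ of its nodes occur once. Connectedness gives $u\le k+1$. By (6), $g_{ij}=0$ unless $|i-j|=\tilde O(N)$. The component has weight $\tilde O(N^{-k-l})$, and there are three cases.

- If it has an exceptional mark, its nodes can be chosen in $\tilde O(N^u)$ ways. Its sum is $\tilde O(Nn^{-s/2})$.
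- If it has no exceptional mark and $u\le k+l$, there are $\tilde O(rN^{u-1})=\tilde O(KN^u)$ choices. Its sum is $\tilde O(Kn^{-s/2})$.
- Otherwise it is a tree without marks, so $s\ge2$. Its sum is $\tilde O(KN/n)$.

The sum is therefore always $\tilde O(K)$, and it is $\tilde O(1)$ if $s\ge1$. Divide by $K^{1/2}$ for each factor. A component with only one factor has $s\geq1$. It follows that a component contributes $\tilde O(K^{-1/2})$ unless it consists of two identical factors, in which case it contributes $\tilde O(1)$.

As $K$ is at least a positive power of $n$, the only products that matter are those in which the factors form identical pairs on disjoint node sets. For these, consequence 2 lets us replace $\mathbb E$ by $\mathbb E^*$, which gives a product of second moments.

We may then drop the disjointness requirement in the sum of these products. The added terms are bounded by their weights and have a component with at least four factors, so they are negligible by the same count. Thus
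$$\mathbb E(S/\sqrt K)^p=(B'/K)^{p/2}\,\mathbb EZ^p+o(1),$$
which proves the lemma. ∎

### 5.4 Proof of Lemma 4

(a) The function $\operatorname{saw}(y)=1/2-\operatorname{frac}(y)$ satisfies
$$\int_0^1\operatorname{saw}(y)\operatorname{saw}(y+u)\,dy=\tfrac1{12}-\tfrac12\operatorname{frac}(u)\{1-\operatorname{frac}(u)\}.$$
Put $U=\sqrt2|Z|/\theta$, so that $\theta^2\mathbb EU/2=\theta/\sqrt\pi$. Write $b_\theta^2$ using two independent copies of $Z$. The right side of (8) then becomes $\theta^2\mathbb E\chi(U)/2$, where for $u\geq0$
$$\chi(u)=u-\operatorname{frac}(u)\{1-\operatorname{frac}(u)\}=u^2-2\sum_{l\ge1}(u-l)_+.$$
The second expression for $\chi$ proves (8) and $A<1$. The first gives $A>0$ and the expansion at zero. Since $0\le\chi(u)\le u$ and $0\le\chi'\le2$, we have $|A'|\le\theta\,\mathbb EU=2/\sqrt\pi$. The behaviour at infinity follows from $\Psi(t)\sim\Phi'(t)/t^2$.

(b) The first part of $B$ is a variance and the second is positive. Continuity follows by dominated convergence. Writing $\mathbb E\lfloor(t-Z)/\theta\rfloor$ as a sum of tail probabilities gives
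$$b_\theta(t)=\sum_{l\ge1}\Phi(t-l\theta)-\sum_{l\ge0}\bar\Phi(t+l\theta)-\frac t\theta+\frac12.\tag{18}$$
Hence
$$\theta\rho_\theta(t)=-2t+2\theta\sum_{l\ge1}\{\Phi(t-l\theta)-\bar\Phi(t+l\theta)\}.$$
This is $O(1+|t|)$ uniformly in $\theta$, and it tends to $-2t$ as $\theta\to\infty$. So the first part of $B$ tends to $4\iint tt'\Gamma=\operatorname{Var}(Z^2)=2$. The second part tends to zero because
$$0\le\Gamma(t,t')\le\bar\Phi(|t|\vee|t'|).\tag{19}$$

As $\theta\to0$, the first part is $O(\theta^2)$. For the second, note that $\int\Gamma(t,t+h)\,dt=\sqrt2\,\Psi(|h|/\sqrt2)$. Convergence of Riemann sums gives
$$\frac{B(\theta)}\theta\to2\int_{\mathbb R}\Big\{\int\Gamma(t,t+h)\,dt\Big\}^2dh=8\sqrt2\int_0^\infty\Psi^2.$$
Integration by parts, using $\Psi'=-\bar\Phi$ and $t\bar\Phi=\Phi'-\Psi$, shows that
$$3\int_0^\infty\Psi^2=2\int_0^\infty\Psi\Phi'=\frac{\sqrt2-1}{\sqrt{2\pi}}.$$
The limit is therefore $c_0$.

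(c) Since $\Psi(-t)=t+\Psi(t)$, the first integral equals $2\int_0^\infty\Psi^2+2\int_0^\infty t\Psi(t)\,dt$. As $\int_0^\infty t\Psi(t)\,dt=\mathbb EZ_+^3/6=1/(3\sqrt{2\pi})$, this is $c_1$.

Let $(Y,Y')$ be centred normal with variances $2$ and covariance $c$, and put
$$D(c)=\int_0^\infty\mathbb E\,(Y-y)_+^2(Y'-y)_+^2\,dy.$$
With $H(t)=2\int_t^\infty\Psi=\mathbb E(Z-t)_+^2$, we have $\omega(y)=\operatorname{Var}H(y+Z)$. Hence $\int_0^\infty\omega=D(1)-D(0)$. The Gaussian identity $\partial_c\mathbb Ef(Y)f(Y')=\mathbb Ef'(Y)f'(Y')$ gives $D'(0)=8\sqrt2\int_0^\infty\Psi^2=c_0$ and
$$D''(c)=4\mathbb E(Y\wedge Y')_+=4\mathbb EY_+-\mathbb E|Y-Y'|=\frac{4-2\sqrt{2-c}}{\sqrt\pi}.$$
Therefore
$$D(1)-D(0)=c_0+\int_0^1(1-c)D''(c)\,dc=c_0+\frac{22-8\sqrt2}{15\sqrt\pi}=c_2.\qquad∎$$

### 5.5 Proof of Lemma 1

With probability tending to one $X_i=d_i$ for all $i$, so we may compute $T$ from the $X_i$.

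First suppose that $r\le\sqrt n/\log n$. For large $n$ the intervals $I_i$ are disjoint, so $T=\sum_i(X_i-m_i)^2/v_i$. By the central limit theorem and Hoeffding's bound, the summands have mean $1+O(1/n)$ and variance $2+o(1)$, uniformly in $i$. Lemma 3 applies with $N=1$ and $\gamma_i(x)=-2(x-m_i)/v_i$. Since $A_n=r+o(1)$ and $B_n\sim2r$ by Lemma 4, the claim follows.

From now on let $r>\sqrt n/\log n$. Then $\theta_i=\tilde O(1/N)$, $1/\theta_i=O(N)$ and $N/r=\tilde O(n^{-1/2})$.

**Step 1: a quadratic representation.** Let $M$ be the piecewise linear function with $M(m_i)=i-1/2$, and let $w=\Delta_k/v_k$ on $[m_k,m_{k+1})$. Extend the first and last pieces of both functions to the whole line. By (6), for $x$ within $\tilde O(\sqrt n)$ of $m_i$,
$$M'(x)=\Delta_i^{-1}\{1+\tilde O(n^{-1/2})\},\qquad w(x)=\Delta_iv_i^{-1}\{1+\tilde O(n^{-1/2})\}.$$
Since $|X_{(i)}-m_i|\le R$, it follows that $T=T'\{1+\tilde O(n^{-1/2})\}$, where
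$$T'=\sum_{i\le r}\int2\{i-\tfrac12-M(x)\}\{1(X_{(i)}\le x)-1(m_i\le x)\}\,w(x)\,dx.$$
Let $C(x)=\#\{i\le r:X_i\le x\}$ and $C_0(x)=\#\{i\le r:m_i\le x\}$. The identity $\sum_{i\le k}2(i-\frac12-M)=(k-M)^2-M^2$ gives
$$T'=\int_{m_1-R}^{m_r+R}\{(C-M)^2-(C_0-M)^2\}\,w\,dx.$$
Put $b=\sum_{i\le r}F_i-M$, so that $C-M=b+\sum_i\xi_i$. Using $\xi_i^2=F_i(1-F_i)+(1-2F_i)\xi_i$, we obtain $T'=A'+S$. Here
$$A'=\int_{m_1-R}^{m_r+R}\Big\{\sum_iF_i(1-F_i)+b^2-(C_0-M)^2\Big\}w\,dx,$$
and $S$ is as in Lemma 3, with $\gamma_i=w(1-2F_i+2b)$ and $\gamma_{ij}=2w$. With $\Gamma_i(x,x')=F_i(x\wedge x')-F_i(x)F_i(x')$, we have
$$\mathbb Eg_i^2=\iint\gamma_i(x)\gamma_i(x')\Gamma_i\,dx\,dx',\qquad\mathbb E^*g_{ij}^2=4\iint w(x)w(x')\Gamma_i\Gamma_j\,dx\,dx'.\tag{20}$$

**Step 2: local approximation.** Fix $k$, write $\theta=\theta_k$, and let $x=m_k+\sigma_kt$ with $t=\tilde O(1)$. By (6) and the Berry–Esseen theorem,
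$$\begin{gathered}\sigma_kw(x)=\theta\{1+\tilde O(n^{-1/2})\},\qquad M(x)=k-\tfrac12+t/\theta+\tilde O(N/\sqrt n),\\ F_j(x)=\Phi\{t-(j-k)\theta\}+\tilde O(n^{-1/2}).\end{gathered}\tag{21}$$
For all but $\tilde O(N)$ indices $j$, both $F_j(x)$ and its normal approximation are within $n^{-2}$ of the same value, $0$ or $1$. The errors in the last formula therefore sum to $\tilde O(N/\sqrt n)$.

In particular, each $\gamma_{ij}$ has norm $\tilde O(1/N)$. Also $R/\sigma_k\ge2\sqrt{\log n}$. By Gaussian tail bounds such as (19), the truncated normal integrals below can be extended to their full ranges within the stated errors.

**Step 3: interior nodes.** Let $J=\lceil N\log^2n\rceil$ and $J<k\le r-J$. For $x\in I_k\cup[m_k,m_{k+1}]$, the normal tails corresponding to integers $j\notin[1,r]$ are negligible. Thus (18) and (21) give
$$b(x)=b_\theta(t)+\tilde O(N/\sqrt n),\qquad\sum_jF_j(1-F_j)=\sum_{l\in\mathbb Z}(\Phi\bar\Phi)(t-l\theta)+\tilde O(N/\sqrt n).$$
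Since $|b_\theta|\le1/2$, the weight $\gamma_k$ has norm $\tilde O(1/N)$.

On $[m_k,m_{k+1})$ we have $C_0-M=1/2-t/\theta+\tilde O(N/\sqrt n)$. Using $\int\Phi\bar\Phi=1/\sqrt\pi$ and (8), the contribution of this interval to $A'$ is
$$A(\theta_k)+\tilde O(\theta^2N/\sqrt n)=A(\theta_k)+\tilde O(1/r).$$
Substituting the same approximations into (20) gives
$$\mathbb Eg_k^2+\sum_{j>k}\mathbb E^*g_{kj}^2=B(\theta_k)+\tilde O(1/r).$$
Here the first term has error $\tilde O(\theta^2N/\sqrt n)$, and each of the $\tilde O(N)$ pair terms has error $\tilde O(\theta^2/\sqrt n)$.

**Step 4: the ends of the list.** For $x\in[m_1-R,m_{J+1}+R]$, use (21) with $k=1$. By (18) and comparison of a monotone sum with its integral,
$$b(x)=b_\theta(t)+\sum_{l\ge1}\bar\Phi(t+l\theta)+\tilde O(1)=\Psi(t)/\theta+\tilde O(1).$$
Also $C_0-M=t_-/\theta+\tilde O(1)$ and $\sum_jF_j(1-F_j)=\tilde O(N)$. By Lemma 4(c), the interval $[m_1-R,m_{J+1}]$ contributes $c_1/\theta_1+\tilde O(1)$ to $A'$.

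For $i\le J$ and $x\in I_i$, we have $\sigma_1\gamma_i(x)=2\Psi(t)+\tilde O(1/N)$. So $\gamma_i$ has norm $\tilde O(1)$, and (20) gives
$$\mathbb Eg_i^2=\omega\{(i-1)\theta_1\}+\tilde O(1/N).$$
The function $\omega$ is decreasing and has Gaussian decay. Hence $\sum_{i\le J}\mathbb Eg_i^2=c_2/\theta_1+\tilde O(1)$.

The $\tilde O(N^2)$ nonzero pair terms with $i\le J$ each contribute $\tilde O(N^{-2})$ to $B'$. Finally, $\sum_{i\le J}\{A(\theta_i)+B(\theta_i)\}=\tilde O(1)$. The upper end is treated by reflection and gives the corresponding terms in $\theta_r$.

**Step 5: conclusion.** Steps 3 and 4 show that $A'=A_n+\tilde O(1)$ and $B'=B_n+\tilde O(1)$, and that the weights satisfy the conditions of Lemma 3. Thus $(T'-A_n)/\sqrt{B_n}\xrightarrow{L}N(0,1)$. In particular $T'=O_p(\sqrt n)$, so $T-T'=\tilde O(1)$. ∎

### 5.6 Proofs of the main results

**Proof of Theorems 1 and 2(a).** Under the null, take $\eta_n=0$, so that $\lambda_n=0$. In both theorems $\lambda_n=O(\sqrt K)$. By Lemma 1, $T=O_p(K)$. Lemma 2 then gives $\Lambda=T+\lambda_n+\tilde O(K^{1/4})$, and hence
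$$(\Lambda-A_n-\lambda_n)/\sqrt{B_n}\xrightarrow{L}N(0,1).$$

Both $\sum_i\theta_i$ and $1/\theta_1+1/\theta_r$ are $O(\sqrt n)$. Since $A$ is Lipschitz, Lemma 2 gives $\widehat A_n-A_n=\tilde O(K^{1/4})$. By Lemma 4(b), $B(\theta)/\min(1,\theta)$ extends to a positive continuous function on $[0,\infty]$. Therefore $\widehat B_n/B_n\to1$ in probability, and Slutsky's theorem completes the proof. ∎

**Proof of Theorem 2(b).** Let $\Lambda^{\rm true}$ be the labelled statistic for the specified null that fixes the first $r$ parameters at their true values. It satisfies (1) by Theorems 1(a) and 3(a) of Yan et al. (2023).

The bound (9), and hence (16), also hold with $e=\bar d$. Apply (16) to $\mathcal U$ and to $\{u:u_1=\dots=u_r=0\}$. This gives
$$\Lambda^{\rm lab}-\Lambda^{\rm true}=\lambda_n+\tilde O(1+\sqrt{\lambda_n})=O_p(n^{1/4})=o_p(\sqrt r).\qquad∎$$

**Proof of Corollary 1.** (a) If $\theta_*^2\ge\log n$, then $r\lesssim\sqrt{n/\log n}$. By Lemma 4,
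$$\sum_i\{1-A(\theta_i)\}\lesssim rn^{-1/4}=o(\sqrt r).$$
The end terms in (3) tend to zero and $B_n\sim2r$, so Theorem 1 gives the first claim.

Now let $\theta_*^2\le c\log n$, and fix $c'\in(c,1)$. Then $r\gtrsim\sqrt{n/\log n}$. By (6), a fixed positive fraction of the indices satisfy $\theta_i^2\le c'\log n$. Hence
$$\sum_i\{1-A(\theta_i)\}\gtrsim rn^{-c'/4}/\sqrt{\log n}\gg\sqrt r.$$
The end terms are $O(\sqrt r)$ and $B_n=O(r)$, which gives the second claim.

(b) Here $\max_i\theta_i\to0$, and the end terms are $O(r/\sqrt n)=o(\mathcal L_n)$. Thus $A_n\sim\mathcal L_n/\sqrt\pi$ and $B_n\sim c_0\mathcal L_n$. It follows that $2A_n/B_n\to2/(c_0\sqrt\pi)=\kappa$, and Theorem 1 gives the result. ∎

**Proof of Proposition 1.** Let $\pi_0$ be the sampling density, and recall that now $N=r/\sqrt n$. By Bernstein's inequality and a grid argument, with probability tending to one every interval $I$ of length $O(R/n)$ contains $r\int_I\pi_0+\tilde O(\sqrt N)$ sample points. Condition on such a sample.

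Then every interval $I$ of length $O(R)$ contains $\int_I\varrho+\tilde O(\sqrt N)$ of the points $m_1,\dots,m_r$, where $\varrho(m(t))=r\pi_0(t)/m'(t)$. On its support, $\varrho\asymp r/n$ and $\operatorname{Lip}(\varrho)=O(r/n^2)$.

In the proof of Lemma 2, the number of exchanges in Step 1 is now $\tilde O(N)$, so (9) still holds. When $\mathcal F=\{0\}$, the rest of the expansion of $\Lambda$ does not use the spacing of the parameters. Hence $\Lambda=T+\tilde O(1+T/\sqrt n)$. We again compute $T$ from the $X_i$.

Let $D(x)=|C(x)-C_0(x)|$. There are $D(x)$ indices $i$ for which $x$ lies between $m_i$ and $X_{(i)}$. The corresponding $m_i$ are the nearest points on one side of $x$, and all lie within $R$ of $x$. Summing over these indices,
$$T\lesssim\frac1n\int\sum_i|x-m_i|\,dx.\tag{22}$$
Points $x$ within $R$ of an endpoint of the support of $\varrho$ contribute $\tilde O(N)$ to (22). For the other points of the support, the counting estimate gives $|x-m_i|\lesssim(n/r)\{D(x)+\tilde O(\sqrt N)\}$.

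For such $x$, only $\tilde O(N)$ of the $\xi_j(x)$ are nonzero, and their covariances are $O(1/n)$ by (17). So $\operatorname{Var}C(x)=\tilde O(N)$. With $\sigma^2=v(m^{-1}(x))$, the Berry–Esseen theorem gives
$$\mathbb EC(x)-C_0(x)=\sum_{j\le r:\,|m_j-x|\le R}\big[\Phi\{(x-m_j)/\sigma\}-1(m_j\le x)\big]+\tilde O(1).$$
The summand is an odd function of $x-m_j$ away from zero and has bounded variation. Integration by parts against the counting estimate therefore bounds the sum by $O(R^2r/n^2)+\tilde O(\sqrt N)$. Thus $\mathbb ED(x)^2=\tilde O(N)$.

The support of $\varrho$ has length $O(n)$, so (22) gives $\mathbb ET=\tilde O(N+nN/r)=\tilde O(\sqrt n)$. Markov's inequality completes the proof. ∎
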